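# Sparse Oblivious Embeddings for the L1-norm with Optimal Distortion in Every Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a constant factor, the least distortion of a linear oblivious embedding of the $d$-dimensional subspaces of $\ell_1^n$ into $\ell_1^r$. For all $n\ge r\ge C_0d$, where $C_0$ is an absolute constant, it is
$$\Theta\Big(\min\Big\{\sqrt{n/r},\ 1+\frac{d}{\log (r/d)}\Big\}\Big),$$
and it is attained with at most three nonzero entries per column. The second bound is attained with two nonzero entries per column, and with one when $r\ge C_0d^2$. In particular, $O(d)$ rows and two nonzeros per column give distortion $O(d)$, and for large $n$ all three parameters are optimal. The embedding of Sohler and Woodruff is dense, with $O(d\log d)$ rows and distortion $O(d\log d)$. We extend the two sparser constructions to $\ell_p$ for $1<p<2$, and thereby answer a question of Wang and Woodruff.

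**Keywords:** subspace embeddings, sparse random matrices, hashing, well-conditioned basis

## 1. INTRODUCTION

An oblivious subspace embedding is a random matrix that, with good probability, approximately preserves the norms of all vectors in any one subspace fixed in advance. Since the matrix is drawn without seeing the data, it can be applied in a stream or across several machines. For the Euclidean norm, $O(d)$ rows preserve a $d$-dimensional subspace up to a constant factor.

The $\ell_1$-norm is harder, and general point sets in $\ell_1$ admit no comparable dimension reduction [3]. Sohler and Woodruff [17] proved that subspaces do admit one: a matrix of independent Cauchy variables with $O(d\log d)$ rows has distortion $O(d\log d)$. They applied this to conditioning and regression. Faster constructions followed [5, 12, 22].

The strongest trade-offs we know of are due to Wang and Woodruff [19]. They obtain distortion $O(d\log d)$ with $O(d\log d)$ rows and $O(\log d)$ nonzeros per column. They obtain distortion $O(d)$ with $O(d^{1+\eta})$ rows and $O_\eta(1)$ nonzeros, or with $O(d^2)$ rows and two nonzeros. With one nonzero per column they need $\tilde O(d^4)$ rows for distortion $\tilde O(d)$, and they ask whether $O(d^2)$ rows suffice. They also prove that $r$ rows force distortion $\Omega(\min\{\sqrt{n/r},\,d/\log^2r\})$. Li, Woodruff and Yasuda [10] reach constant distortion with $\exp(\tilde O(d))$ rows. A map that may depend on the subspace needs only $O(d)$ rows for constant distortion, by a recent theorem of Reis and Rothvoss [16].

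Two questions remain. The distortions above do not improve when the ambient dimension $n$ is moderate, although the lower bound leaves room for this. What is the true dependence on $n$? Also, each of the constructions with constant column sparsity has polynomially more than $d$ rows. Is that necessary?

### 1.1 Our Contributions

**Optimal distortion in every ambient dimension.** For $n\ge r\ge C_0d$, we show that a scaled sign matrix with three nonzeros per column has distortion $O(\sqrt{n/r})$. With $O(d)$ rows, this improves on [17, 19] by a polynomial factor whenever $n\le d^{3-\Omega(1)}$. For example, the distortion is $O(\sqrt d)$ when $n=d^2$. A second construction has distortion $O(1+d/\log(r/d))$ for every $n$. We prove that the better of the two is always optimal up to a constant factor, even among dense matrices.

**Optimal sparsity.** The second construction has two nonzeros per column, already at $r=O(d)$. Once $r\ge C_0d^2$ it has one. One nonzero per column requires $\Omega(d^2)$ rows for any finite distortion when $n\ge 2d^2$ [14, 19], so this threshold has the right order.

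**Other norms.** For $1<p<2$ we obtain distortion $O(d^{1/p})$ with $O(d)$ rows and two nonzeros per column. We also obtain distortion $O((d/\log d)^{1/p})$ with $O(d^2)$ rows and one nonzero. This answers the question of [19, Section 1.1] for all $1\le p<2$. For comparison, Woodruff and Yasuda [21] obtain distortion $\tilde O(d^{1/p})$ with $O(d\log d)$ rows.

**Method.** Hashing after a heavy-tailed diagonal scaling comes from [12, 22]. Truncating the scaling from below, and handling heavy coordinates through the $\ell_2$-norm, come from [19]. That analysis needs a constant-distortion $\ell_2$-embedding, which dictates its rows and sparsity.

We avoid this requirement as follows. We show that hashing a random half of the coordinates controls all vectors of the subspace outside one small set of coordinates. The other half is hashed independently of this set, so on the set it forms a very sparse random graph or hypergraph, which can be inverted. Each half therefore repairs the other.

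Two nonzeros per column were known to preserve rank [4]. The idea that a random half of the rows controls most of the others appears, for leverage scores, in [6]. For recent work on the least singular value of very sparse sketches, see [1, 7].

### 1.2 Roadmap

Section 2 collects notation and standard tools. Section 3 constructs the embeddings, and Section 4 proves the matching lower bound. Section 5 treats $\ell_p$. Section 6 gives an application to well-conditioned bases.

## 2. PRELIMINARIES

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change from line to line. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. The vector $y_J$ agrees with $y$ on $J\subseteq[n]$ and is zero elsewhere.

**DEFINITION 1.** *A random $r\times n$ matrix $R$ is an oblivious $\ell_p$-embedding with distortion $\kappa$ if, for every subspace $L\subseteq\mathbb R^n$ of dimension at most $d$, with probability at least $99/100$,*
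$$\|x\|_p\le\|Rx\|_p\le\kappa\|x\|_p\qquad\text{for all }x\in L.$$

It suffices to consider subspaces of dimension exactly $d$. We represent them by Lewis's change of density.

**THEOREM 2** ([9]). *Let $1\le p<2$ and $\dim L=d$. There are weights $w_i\ge0$ and unit vectors $v_i\in\mathbb R^d$ with $\sum_iw_iv_iv_i^T=I$ such that $L$ consists of the vectors $x_i=w_i^{1/p}\langle v_i,z\rangle$, $z\in\mathbb R^d$.*

It follows that $w_i\le1$ and $\sum_iw_i=d$. Moreover $\|z\|_2\le\|x\|_p$, because
$$\|z\|_2^2=\sum_iw_i\langle v_i,z\rangle^2\le\|z\|_2^{2-p}\|x\|_p^p.$$

A *CountSketch* with $m$ rows has independent columns, each uniform in $\{\pm e_1,\dots,\pm e_m\}$. The next lemma is standard; part (a) is the calculation of [12, 13].

**LEMMA 3.** *Let $K$ be a CountSketch with $m$ rows, let $V$ be a fixed matrix with $k\le m$ columns, and put $A=V^TV$.*

(a) $\mathbf E\|V^TK^TKV-A\|_F^2\le\frac{k+1}m\|A\|_F^2$. *Hence* $\mathbf E\|KV\|^4\le3\|A\|_F^2$.

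(b) $\mathbf E\|KV\|\le C\log(2m)\|V\|$.

PROOF. Let $a_i$ be the rows of $V$. Averaging over the signs shows that the expectation in (a) equals
$$\frac1m\sum_{i\ne j}\big(\|a_i\|_2^2\|a_j\|_2^2+\langle a_i,a_j\rangle^2\big)\le\frac{(\operatorname{tr}A)^2+\|A\|_F^2}{m},$$
and $(\operatorname{tr}A)^2\le k\|A\|_F^2$. For (b), $KV$ is a sum of independent centered matrices of norm at most $\|V\|$. Its two variance matrices are $A$ and $(\operatorname{tr}A/m)I$, both of norm at most $\|V\|^2$. Apply the matrix Bernstein inequality [18, Theorem 6.1.1]. □

We count large coordinates smoothly, using
$$\psi(t)=1-e^{-t^2/2}=\mathbf E(1-\cos gt),\qquad \Psi(y)=\sum_i\psi(y_i),$$
where $g$ is a standard Gaussian. We have $\frac13\min(t^2,1)\le\psi(t)\le t^2/2$. For any number $a$ and symmetric random variable $X$,
$$\mathbf E\psi(a+X)\le\psi(a)+\mathbf E\psi(X).\tag{1}$$
Indeed, $\mathbf E_X\cos(g(a+X))=\cos(ga)\,\mathbf E_X\cos(gX)$, and $1-uv\le(1-u)+(1-v)$ for $u,v\le1$.

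We also use three classical facts.

- If $f_1,\dots,f_N$ are affine functions on $\mathbb R^d$ and $N\ge d$, then there are at most $(eN/d)^d$ sets of the form $\{j:f_j(z)>0\}$. This follows from the Sauer–Shelah lemma.
- If $f(t,a)$ is affine in each variable, $t$ ranges over a compact convex set and $a$ over a convex set, both finite-dimensional, then $\min_t\sup_af=\sup_a\min_tf$.
- For independent bounded variables $b_i$, independent random signs $\sigma_i$, and $x$ ranging over a bounded set, symmetrization and contraction [8] give
$$\mathbf E\sup_x\sum_i(b_i-\mathbf Eb_i)|x_i|\le2\,\mathbf E\sup_x\sum_i\sigma_ib_ix_i.\tag{2}$$

## 3. SPARSE OBLIVIOUS EMBEDDINGS OF SUBSPACES OF L1

**THEOREM 4 (SPARSE OBLIVIOUS EMBEDDINGS).** *There is a constant $C_0$ such that, for all $n\ge r\ge C_0d$, there are oblivious $\ell_1$-embeddings with $r$ rows of each of the following kinds.*

(a) *The distortion is $O(\sqrt{n/r})$, and each column has three nonzero entries.*

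(b) *The distortion is $O(1+d/\log(r/d))$, and each column has at most two nonzero entries. If $r\ge C_0d^2$, each column has one.*

The proof occupies this section. Take $C_0$ to be a large multiple of 12. Since zero rows can be appended, we may assume that 12 divides $r$.

For $s\in\{1,2,3\}$, put $m=r/(2s)$ and define an $r\times n$ matrix $S$ with $s$ nonzeros per column as follows.

- If $s=1$, then $S$ is a CountSketch.
- If $s\in\{2,3\}$, divide the rows into $2s$ blocks of size $m$, of which $s$ have color 0 and $s$ have color 1. Each column picks a uniform color. In each block of that color it places a random sign in a uniform row. All choices are independent.

Let $\xi$ be a symmetric random variable. A *half-sketch with weight $\xi$* is an $m\times n$ matrix with independent columns, each of which is zero with probability $1/2$ and otherwise distributed as $\xi e_h$, with $h$ uniform and independent of $\xi$. Every block of $S$ is a half-sketch with weight $\pm1$. For $s=1$, the same is true of the first $m$ rows.

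Fix a subspace $L$ of dimension $d$, and put
$$k_0=d\log(4em/d),\qquad \varepsilon_0=10^{-6}.$$
By the choice of $C_0$, we may assume that $k_0/m$ is smaller than any prescribed constant.

Our first lemma says that no vector of $L$ can lose almost all of its many large coordinates. For independent rows this would follow by counting sign patterns, but the rows of a half-sketch are dependent. We make them independent by Poissonization, and then show that the entries added in this way account for only part of the resulting bound.

**LEMMA 5 (SPREADING).** *Let $H$ be a half-sketch with weight $\xi$, and let $\Phi(y)=\sum_i\mathbf E\psi(\xi y_i)$. For an absolute constant $C_1\ge1$, with probability at least $1-10^{-4}$,*
$$\min(\Phi(y),m)\le C_1\big(\Psi(Hy)+k_0\big)\qquad\text{for all }y\in L.\tag{3}$$

PROOF. Let $N_1,\dots,N_n$ be independent Poisson variables with mean $\lambda=\log2$. Let column $i$ of $\tilde H$ be the sum of $N_i$ independent copies of $\xi e_h$. Since $\Pr[N_i\ge1]=1/2$, we can realize $H$ by keeping only the first copy in each column. By Poisson splitting, the rows $X_1,\dots,X_m$ of $\tilde H$ are independent and identically distributed.

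*The mean.* Put $M(y)=\mathbf E\Psi(\tilde Hy)$ and $F(g)=\sum_i\mathbf E_\xi(1-\cos(g\xi y_i))$. The characteristic function of a compound Poisson variable gives
$$M(y)=m\,\mathbf E_g\big(1-e^{-\lambda F(g)/m}\big).$$
We have $\mathbf EF=\Phi(y)$ and $F(g)\le3(2+g^2/2)\Phi(y)$, so $\mathbf EF^2\le61\Phi(y)^2$. Using $1-e^{-u}\ge u-u^2/2$, we get
$$M(y)\ge\lambda\Phi(y)-15\Phi(y)^2/m\ge0.6\,\Phi(y)\qquad\text{if }\Phi(y)\le m/200.\tag{4}$$

*The deviation.* Let $Z=\sup_{y\in L}\big(\frac56M(y)-\Psi(\tilde Hy)\big)\ge0$. We bound $\mathbf EZ$ by symmetrization with an offset, as in [11]. Let $X_j'$ be independent copies of the rows. The function $\psi$ is an average of indicators $\mathbf 1[|t|>u]$ with $u>0$, and $L$ is closed under scaling. Hence
$$\mathbf EZ\le\mathbf E\max_{y\in L}\sum_{j=1}^m\Big(\tfrac56\mathbf 1[|\langle X_j',y\rangle|>1]-\mathbf 1[|\langle X_j,y\rangle|>1]\Big).$$
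Fix the $2m$ rows. As $y$ varies, the indicators take at most $(4em/d)^d=e^{k_0}$ patterns. Now swap each pair $X_j,X_j'$ independently with probability $1/2$, which preserves the joint law. For a fixed pattern, the summands $\Delta_j$ are independent. Each is constantly $0$, constantly $-1/6$, or uniform on $\{5/6,-1\}$. Since $e^{5/36}+e^{-1/6}<2$, we have $\mathbf Ee^{\Delta_j/6}\le1$ in all cases. Summing over patterns and applying Jensen's inequality gives $\mathbf EZ\le6k_0$.

*Removing the added entries.* Let $\mathcal F$ record which $N_i$ are positive, together with the first copies. Given $N_i\ge1$, the expected number of further copies in column $i$ is $2\lambda-1<0.4$. Applying (1) to the further copies one at a time yields, for every $y$,
$$\mathbf E[\Psi(\tilde Hy)\mid\mathcal F]\le\Psi(Hy)+0.4\,\Phi(y).$$
Put $Z'=\mathbf E[Z\mid\mathcal F]$. For all $y\in L$, the left side is at least $\frac56M(y)-Z'$. By (4), every $y\in L$ with $\Phi(y)\le m/200$ therefore satisfies
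$$0.1\,\Phi(y)\le\Psi(Hy)+Z'.$$
If $\Phi(y)>m/200$, scale $y$ down until $\Phi(y)=m/200$. This does not increase $\Psi(Hy)$. Thus $\min(\Phi(y),m)\le2000(\Psi(Hy)+Z')$ on all of $L$. Markov's inequality for $Z'$ finishes the proof. □

Inequality (3) allows each vector its own set of uncontrolled coordinates. We next show that one set serves for all of them. The argument combines stable variables with minimax, in the manner of the Nikishin–Maurey factorization theorems (see [20, III.H]).

**LEMMA 6 (ONE EXCEPTIONAL SET).** *Let $q\in\{1,2\}$, and let $H$ be a fixed matrix satisfying (3) with $\Phi=\Psi$. There is a set $T\subseteq[n]$ with $|T|\le\varepsilon_0m$ such that*
$$\|y_{[n]\setminus T}\|_q\le C(n/m)^{1/q-1/2}\|Hy\|_q\qquad\text{for all }y\in L.$$

PROOF. Put $\varepsilon=\varepsilon_0/(330C_1)$. We may assume $k_0\le\varepsilon m$. Let $\mathcal A$ be the set of vectors $a$ of the form $a_i=\sum_l|y^l_i|^q$, where $(y^l)$ is a finite family in $L$ with $\sum_l\|Hy^l\|_q^q\le\varepsilon m$. Rescaling and concatenating families shows that $\mathcal A$ is convex.

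Let $\theta$ be standard Cauchy if $q=1$ and standard Gaussian if $q=2$. In both cases $\Pr[|\theta|\ge1]\ge0.3$ and $\mathbf E\psi(u\theta)\le|u|^q$. In the Cauchy case the latter follows from $\mathbf E\psi(u\theta)=\mathbf E(1-e^{-|ug|})$.

Given $a\in\mathcal A$, form $Y=\sum_l\theta_ly^l\in L$ with independent copies $\theta_l$ of $\theta$. By stability, $\mathbf E\Psi(HY)\le\varepsilon m$. So the event $\mathcal E=\{\Psi(HY)\le10\varepsilon m\}$ has probability at least $0.9$. Since $11C_1\varepsilon<1$, inequality (3) gives $\Psi(Y)\le11C_1\varepsilon m$ on $\mathcal E$.

The coordinate $Y_i$ is distributed as $a_i^{1/q}\theta$. Thus, with probability at least $0.2$, both $\mathcal E$ and $|Y_i|\ge a_i^{1/q}$ hold. Taking the expectation of $\mathbf 1_{\mathcal E}\Psi(Y)$ gives
$$\sum_i\min(a_i^{2/q},1)\le165C_1\varepsilon m=\varepsilon_0m/2.$$
Let $\mathcal T=\{t\in[0,1]^n:\sum_it_i\le\varepsilon_0m/2\}$. The indicator vector $t$ of $\{i:a_i>1\}$ lies in $\mathcal T$, and by Hölder's inequality it satisfies
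$$\sum_i(1-t_i)a_i\le n^{1-q/2}m^{q/2}.$$
By minimax, a single $t\in\mathcal T$ satisfies this for all $a\in\mathcal A$. Take $T=\{i:t_i>1/2\}$. Then $|T|\le\varepsilon_0m$, and for $y\in L$,
$$\|Hy\|_q^q\le\varepsilon m\quad\Longrightarrow\quad\|y_{[n]\setminus T}\|_q^q\le2n^{1-q/2}m^{q/2}.$$
The lemma follows by homogeneity. □

On a small fixed set of coordinates, hashing can be inverted. Part (a) below is the expander argument of [2]. Part (b) uses the subcritical random graph familiar from cuckoo hashing [15].

**LEMMA 7 (FIXED SUPPORT).** *Let $B$ be a stack of $s$ independent CountSketches, each with $m$ rows and $k\le\varepsilon_0m$ columns. With probability at least $1-10^{-4}$, for all $y\in\mathbb R^k$:*

(a) $\|y\|_1\le\|By\|_1$ *if $s=3$;*

(b) $\|y\|_2\le\lceil\log m\rceil\,\|By\|_2$ *if $s=2$.*

PROOF. (a) Expose the $3a$ nonzero positions of a set of $a$ columns in order. Each repeats an earlier row with conditional probability at most $a/m$. If the set meets fewer than $2a$ rows, there are at least $a$ repeats. The probability that this happens for some set is at most
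$$\sum_{a\ge1}\binom ka2^{3a}(a/m)^a\le\sum_{a\ge1}(8e\varepsilon_0)^a<10^{-4}.$$
Suppose it happens for no set. Let $\mu_j$ be the largest $|y_i|$ among columns meeting row $j$, or zero if there are none. Applying the expansion to the sets $\{i:|y_i|>u\}$ and integrating over $u$ gives $\sum_j\mu_j\ge2\|y\|_1$. Also $|(By)_j|\ge2\mu_j-\sum_i|B_{ji}y_i|$. Summing over $j$ gives $\|By\|_1\ge4\|y\|_1-3\|y\|_1$.

(b) View the columns as edges of a bipartite multigraph on the $2m$ rows. The expected number of cycles, including pairs of parallel edges, is at most $\sum_{l\ge1}(k/m)^{2l}$. For $t=\lceil\log m\rceil$, the expected number of subtrees with $t$ edges is at most
$$\binom{2m}{t+1}(t+1)^{t-1}(k/m^2)^t\le2em(2e\varepsilon_0)^t.$$
The two bounds sum to less than $10^{-4}$. So we may assume that every component is a tree with at most $t$ vertices.

Root each tree. By induction from the leaves, $|y_i|$ is at most the sum of $|(By)_j|$ over the vertices $j$ below edge $i$. Apply Cauchy–Schwarz and sum over the edges of each tree. □

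We now let each color supply the exceptional set for the other.

**LEMMA 8 (INJECTIVITY).** *Each of the following holds with probability at least $1-10^{-3}$, simultaneously for all $y\in L$.*

(a) *If $s=3$, then $\|y\|_1\le C\sqrt{n/r}\,\|Sy\|_1$.*

(b) *If $s=2$, or if $s=1$ and $r\ge C_0d^2$, then $\|y\|_2\le C(\log r)^2\|Sy\|_2$.*

(c) *If $s=1$, $Q\subseteq[n]$ is fixed, and $r\ge8000(d+|Q|)^3$, then $\|y_Q\|_1\le2\|Sy\|_1$.*

PROOF. First let $(s,q)$ be $(3,1)$ or $(2,2)$. Fix a color, and let $\Gamma$ be the set of columns of that color. Let $H$ be the first block of the *other* color. Condition on all column colors and on $H$, and assume that $H$ satisfies (3).

Take $T$ from Lemma 6, and put $I=\Gamma\cap T$ and $J=\Gamma\setminus T$. Since $H$ is a block of $S$,
$$\|y_J\|_q\le C(n/r)^{1/q-1/2}\|Sy\|_q.\tag{5}$$
The two colors use disjoint rows, so $\|Sy_\Gamma\|_q\le\|Sy\|_q$. Therefore
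$$\|Sy_I\|_q\le\|Sy\|_q+\|Sy_J\|_q.\tag{6}$$
Under our conditioning, $I$ and $J$ are fixed. The $s$ blocks of the chosen color, restricted to $\Gamma$, are still independent CountSketches. Hence Lemma 7 applies to the columns in $I$.

If $s=3$, we get $\|y_I\|_1\le\|Sy\|_1+3\|y_J\|_1$. With (5) this gives $\|y_\Gamma\|_1\le C\sqrt{n/r}\,\|Sy\|_1$.

If $s=2$, apply Lemma 3(b) to an orthonormal basis of $\{y_J:y\in L\}$. With probability at least $1-10^{-4}$, we have $\|Sy_J\|_2\le C\log r\,\|y_J\|_2$ for all $y\in L$. Lemma 7(b), (5) and (6) now give $\|y_\Gamma\|_2\le C(\log r)^2\|Sy\|_2$.

Adding the bounds for the two colors proves (a), and (b) for $s=2$. The failure probability is at most $6\cdot10^{-4}$. For $s=1$, part (b) follows from Lemma 3(a), applied to an orthonormal basis of $L$, and Markov's inequality.

For (c), put $k=d+|Q|$ and let $V$ be an orthonormal basis of $L+\operatorname{span}\{e_i:i\in Q\}$. By Lemma 3(a), with probability at least $1-8k^3/r$,
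$$\|V^TS^TSV-I\|\le\frac1{2\sqrt k}.$$
Then $\|y\|_2\le2\|Sy\|_1$ on $L$. Also, no two columns in $Q$ share a row, since otherwise $S$ would annihilate some $e_i\pm e_j$. So $u=\operatorname{sign}(y_Q)$ satisfies $\|Su\|_\infty\le1$, and
$$\|Sy\|_1\ge\langle Sy,Su\rangle\ge\|y_Q\|_1-\tfrac12\|y\|_2\ge\|y_Q\|_1-\|Sy\|_1.\qquad\square$$

Since $\|Sy\|_1\le3\|y\|_1$ always holds, Lemma 8(a) proves Theorem 4(a) after rescaling.

For Theorem 4(b), take $s=1$ if $r\ge C_0d^2$, and $s=2$ otherwise. We may assume $r\le C_0d^23^d$, because at that value the claimed distortion is already constant. Thus $\log r=O(d)$.

Let $P_1,\dots,P_n$ be independent of each other and of $S$, with $\Pr[P_i>u]=1/u$ for $u\ge1$. Define the diagonal matrix $D$ by
$$D_{ii}=\max(d,P_i).$$
The embedding is a multiple of $SD$. Let $w_i,v_i$ be given by Theorem 2 with $p=1$.

**LEMMA 9 (NO CONTRACTION).** *With probability at least $0.998$, $\|SDx\|_1\ge c\log(r/d)\|x\|_1$ for all $x\in L$.*

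PROOF. Put $k_1=d(m/d)^{1/12}\le m$. Let $x\in L$ have $\|x\|_1=1$, and call a coordinate *heavy* if $|x_i|>1/k_1$. The events used below do not depend on $x$.

*Case 1: the heavy coordinates carry at most half of the norm.* Let $H$ be the first $m$ rows of $SD$. This is a half-sketch with weight $\pm\max(d,P_1)$, and we assume that it satisfies (3). For $0<k\le k_1$,
$$\Phi(kx)\ge\frac13\sum_i\Pr[kP_i|x_i|\ge1]=\frac13\sum_i\min(1,k|x_i|)\ge\frac k6.$$
Hence $\Psi(kHx)\ge k/(12C_1)$ whenever $12C_1k_0\le k\le k_1$. Since $\int_0^\infty\psi(kt)k^{-2}\,dk=\sqrt{\pi/2}\,|t|$,
$$\sqrt{\pi/2}\,\|Hx\|_1=\int_0^\infty\Psi(kHx)\frac{dk}{k^2}\ge\frac1{12C_1}\log\frac{k_1}{12C_1k_0}\ge c\log(r/d).\tag{7}$$
The last step holds for $C_0$ large, because $k_1/k_0=(m/d)^{1/12}/\log(4em/d)$.

*Case 2: the heavy coordinates carry more than half of the norm.* There are fewer than $k_1$ of them, and on them $Dx$ has $\ell_1$-norm at least $d/2$. Since $|x_i|\le w_i$, they all lie in the fixed set $Q=\{i:w_i>1/k_1\}$, which has size at most $dk_1$. We condition on $D$ and apply Lemma 8 to the subspace $DL$.

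We have $(d+|Q|)^3\le8d^6r^{1/4}$. So there is a constant $C_2\ge C_0$ such that Lemma 8(c) applies whenever $r\ge C_2d^8$. It gives $\|SDx\|_1\ge d/4\ge c\log(r/d)$.

If $r<C_2d^8$, then $k_1=O(d^{19/12})$. Since $\|Dx\|_2\ge d/(2\sqrt{k_1})$, Lemma 8(b) gives
$$\|SDx\|_1\ge\|SDx\|_2\ge\frac{c\,d^{5/24}}{(\log r)^2}\ge c'\log(r/d).\qquad\square$$

**LEMMA 10 (DILATION).** *With probability at least $0.999$, $\|SDx\|_1\le Cd\,\|x\|_1$ for all $x\in L$.*

PROOF. Put $\omega_i=w_iP_i$, $\tau=d/r$ and $\Lambda=2^{11}d$. For all $u>0$,
$$\Pr[\omega_i>u]\le w_i/u,\qquad\mathbf E\big(\omega_i^2\mathbf 1[\omega_i\le u]\big)\le w_iu.$$
In particular, $\max_i\omega_i\le\Lambda$ except with probability $2^{-11}$. Let $x\in L$ have $\|x\|_1\le1$, and write $x_i=w_i\langle v_i,z\rangle$ with $\|z\|_2\le1$. We divide the coordinates into three groups.

The coordinates with $P_i\le d$ contribute at most $2d$ to $\|SDx\|_1$.

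The coordinates with $P_i>d$ and $\omega_i\le\tau$ contribute $\|Yz\|_1\le\sqrt r\,\|Y\|_F$, where $Y$ is the sum of $\omega_iS_{*i}v_i^T$ over this group. The columns $S_{*i}$ are independent and centered, so $\mathbf E\|Y\|_F^2\le2d\tau$. Thus $\mathbf E\sqrt r\,\|Y\|_F\le\sqrt2\,d$.

If $\max_i\omega_i\le\Lambda$, the remaining coordinates contribute at most $2\sum_ib_i|x_i|$, where $b_i=P_i\mathbf 1[\tau<\omega_i\le\Lambda]$. We have $\mathbf Eb_i\le\log(\Lambda/\tau)$. By (2),
$$\mathbf E\sup_x\sum_ib_i|x_i|\le\log\frac\Lambda\tau+2\,\mathbf E\Big\|\sum_i\sigma_ib_iw_iv_i\Big\|_2\le\log(2^{11}r)+2\sqrt{d\Lambda}=O(d).$$
Markov's inequality completes the proof. □

By Lemmas 9 and 10, the matrix $R=SD/(c\log(r/d))$ has distortion $O(d/\log(r/d))$ with probability at least $0.997$. It has $s$ nonzeros per column. This proves Theorem 4. □

## 4. A MATCHING LOWER BOUND

We follow the plan of Wang and Woodruff [19]. Sparse random vectors at many scales limit the column norms of the embedding, and a Gaussian vector is then contracted. Three changes make the bound tight. We distribute the test vectors unevenly among the scales, we add up the constraints from all scales, and we choose the Gaussian vector to vanish on the largest columns.

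**THEOREM 11.** *For $n\ge r\ge2d$, every oblivious $\ell_1$-embedding $R$ with $r$ rows has distortion*
$$\kappa\ge c\min\Big\{\sqrt{n/r},\ 1+\frac d{\log(r/d)}\Big\}.$$

PROOF. Put $\ell=\lceil\log_2(r/d)\rceil$. Since $\kappa\ge1$, we may assume that $\min\{\sqrt{n/r},d/(\ell+2)\}\ge2$. Let $\beta$ be the largest power of two not exceeding this minimum. It suffices to show that $\kappa\ge\beta/160$. By restricting to a set of coordinates, assume $n=r\beta^2$.

Below, $N$ ranges over the powers of two from $1$ to $N^*=2^\ell\beta$. For each $N$, draw $\min(N,\beta)$ independent test vectors $\sum_{j=1}^N\sigma_je_{i_j}$, with independent uniform signs and indices. There are at most $(\ell+2)\beta\le d$ test vectors in all. Let $L_1$ be their span. Let $L_2$ be the column space of an $n\times d$ standard Gaussian matrix $G$.

By averaging, there is a fixed value $\Pi$ of $R/\kappa$ such that, for each of $L_1$ and $L_2$, the inequalities
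$$\|x\|_1/\kappa\le\|\Pi x\|_1\le\|x\|_1$$
hold on that subspace with probability at least $0.98$. Let $c_i$ be the $\ell_1$-norm of column $i$ of $\Pi$, and let $\nu(N)=|\{i:c_i>N\}|$.

A test vector $x$ at scale $N$ draws an index with $c_i>N$ with probability at least $\frac12\min(1,N\nu(N)/n)$. When it does, the triangle inequality shows that at least one of the two signs for that draw gives $\|\Pi x\|_1>N\ge\|x\|_1$. By independence,
$$0.98\le\exp\Big(-\frac14\sum_N\min(N,\beta)\min\big(1,N\nu(N)/n\big)\Big).$$
The sum is therefore less than 1. In particular each $N\nu(N)/n$ is less than 1, and so
$$\sum_N\min(N,\beta)\,N\nu(N)<n.$$
This has three consequences:
$$\nu(N^*)<\frac r{2^\ell}\le d,$$
$$\sum_{\beta<c_i\le N^*}c_i\le\sum_{N\ge\beta}2N\nu(N)\le\frac{2n}\beta,$$
$$\sum_{c_i\le\beta}c_i^2\le n+\sum_{N<\beta}4N^2\nu(N)\le5n.$$

By the first, there is a unit vector $z$ orthogonal to all rows $i$ of $G$ with $c_i>N^*$. Choose $z$ as a function of those rows alone, and put $x=Gz\in L_2$. Then $x$ vanishes on those coordinates. Its other coordinates, at least $n/2$ in number, are independent standard Gaussians. Each exceeds $1/2$ in absolute value with probability more than $1/2$. Hence $\|x\|_1\ge n/8$ with probability at least $1/2$.

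Use the triangle inequality on the columns with $\beta<c_i\le N^*$, and $\|\cdot\|_1\le\sqrt r\,\|\cdot\|_2$ on the contribution of those with $c_i\le\beta$. This gives
$$\mathbf E\|\Pi x\|_1\le2n/\beta+\sqrt{5rn}\le5n/\beta.$$
So $\|\Pi x\|_1\le20n/\beta$ with probability at least $3/4$. With positive probability both bounds hold and $\Pi$ embeds $L_2$. It follows that $\kappa\ge\beta/160$. □

Theorems 4 and 11 together give the formula in the abstract.

## 5. EMBEDDINGS OF SUBSPACES OF Lp

In this section all constants, including $C_0$, may depend on $p$.

**THEOREM 12.** *Let $1<p<2$ and $C_0d\le r\le C_0d^2$. There is an oblivious $\ell_p$-embedding with $r$ rows, at most two nonzeros per column, and distortion $O((d/\log(r/d))^{1/p})$. For $r=C_0d^2$, one nonzero per column suffices.*

PROOF. Take $S$ as in Theorem 4(b), and now set $D_{ii}=\max(\sqrt d,P_i)^{1/p}$. Let $x\in L$ have $\|x\|_p=1$.

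*No contraction.* Put $k_1=d(m/d)^{p-1}$, so that $k_1\le m$ and $k_1=O(d^p)$. Call $i$ heavy if $|x_i|^p>1/k_1$.

Suppose the heavy coordinates carry at most half of $\|x\|_p^p$. Let $H$ be the first $m$ rows of $SD$, and assume (3). For $k\le k_1$,
$$\Phi(k^{1/p}x)\ge\frac13\sum_i\min(1,k|x_i|^p)\ge k/6.$$
Since $p<2$, we have $\int_0^\infty\psi(k^{1/p}t)k^{-2}\,dk=c_p|t|^p$ with $0<c_p<\infty$. Integrating as in (7) gives $\|SDx\|_p^p\ge c\log(r/d)$.

Otherwise $\|x\|_2^2\ge k_1^{1-2/p}/2$. Lemma 8(b), applied to $DL$, gives
$$\|SDx\|_p^p\ge\|SDx\|_2^p\ge\frac{c\sqrt d\,k_1^{p/2-1}}{(\log r)^{2p}}\ge\frac{c'd^{(p-1)^2/2}}{(\log r)^{2p}}\ge c''\log(r/d).$$

*Dilation.* Use Theorem 2, and put $\alpha=1/p-1/2\in(0,1/2)$. For a set $J$ determined by the $P_i$, let $V_J$ have rows $D_{ii}w_i^{1/p}v_i^T$ for $i\in J$ and zero rows elsewhere. The vector $SDx_J$ has at most $\min(2|J|,r)$ nonzero entries, so
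$$\|SDx_J\|_p\le Z_J:=\min(2|J|,r)^\alpha\|SV_J\|.$$
Given the colors, $S$ consists of at most four CountSketches acting on subsets of the columns. By Lemma 3,
$$\mathbf E_S\|SV_J\|^4\le C\|V_J^TV_J\|_F^2,\qquad\mathbf E_S\|SV_J\|\le C\log r\,\|V_J\|.\tag{8}$$

For $l\ge-10$, let $I_l=\{i:P_i>\sqrt d,\ 2^{-l}d<w_iP_i\le2^{1-l}d\}$, and let $B_l=\sum_{i\in I_l}v_iv_i^T$. The events $i\in I_l$ are independent, with probabilities at most $2^lw_i/d$. Therefore
$$\mathbf E|I_l|\le2^l,\qquad\mathbf E\|B_l\|_F^2\le\|\mathbf EB_l\|_F^2+\mathbf E|I_l|\le4^l/d+2^l.$$
Also $V_{I_l}^TV_{I_l}\preceq(2^{1-l}d)^{2/p}B_l$. Cauchy–Schwarz, Jensen's inequality and the first bound in (8) give
$$\mathbf EZ_{I_l}\le C\min(2^l,r)^\alpha(2^{-l}d)^{1/p}(2^l+4^l/d)^{1/4}\le Cd^{1/p}\min(1,2^{-l}r)^\alpha\big(2^{-l/4}+d^{-1/4}\big).$$
The sum over $l$ is $O(d^{1/p}(1+d^{-1/4}\log r))=O(d^{1/p})$.

For $l\ge0$, let $J_l=\{i:P_i\le\sqrt d,\ 2^{-l-1}<w_i\le2^{-l}\}$. Then $|J_l|\le2^{l+1}d$. Since $w_i^{2/p}\le2^{-2l\alpha}w_i$ on $J_l$, we have $\|V_{J_l}\|\le d^{1/(2p)}2^{-l\alpha}$. The second bound in (8) gives
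$$\sum_l\mathbf EZ_{J_l}\le Cd^{1/(2p)}\log r\sum_l\min(d,2^{-l}r)^\alpha\le Cd^{1/p-(p-1)/(2p)}(\log r)^2=O(d^{1/p}).$$

Except with probability $2^{-11}$, the sets $I_l$ and $J_l$ partition the coordinates with $w_i>0$. By Markov's inequality, with probability at least $0.999$, we have $\|SDx\|_p\le Cd^{1/p}$ for all unit vectors $x\in L$. Rescaling $SD$ proves the theorem. □

## 6. COMPUTING WELL-CONDITIONED BASES

The conditioning algorithm of [17, Section 4] works with any oblivious embedding. There it produces a basis whose two conditioning parameters are $O(d^{3/2}\log^{1/2}d)$ and $O(d\log d)$. Our embedding removes both logarithms. Its sketch has $O(d^2)$ entries, and an update to one entry of the input changes at most two of them.

**COROLLARY 13.** *Let $A$ be an $n\times d$ matrix of rank $d$ with $\operatorname{nnz}(A)$ nonzero entries. From one oblivious linear sketch, with $O(\operatorname{nnz}(A)+d^3)$ arithmetic operations in total, one can compute a matrix $X$ such that, with probability at least $99/100$, the basis $U=AX$ satisfies*
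$$\sum_{i,j}|U_{ij}|=O(d^{3/2}),\qquad\|z\|_\infty\le O(d)\,\|Uz\|_1\quad\text{for all }z\in\mathbb R^d.$$

PROOF. Take $R$ from Theorem 4(b) with $r=C_0d$, or the identity if $n<r$. Compute $RA$, and use a QR-decomposition to find $X$ such that $RAX$ has orthonormal columns. Each column of $U$ satisfies $\|U_{*j}\|_1\le\|RU_{*j}\|_1\le\sqrt r$. For every $z$,
$$\|z\|_\infty\le\|RUz\|_2\le\|RUz\|_1\le O(d)\|Uz\|_1.\qquad\square$$
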